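# A Short Proof of Proper Efficiency Almost Everywhere in Expected-Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engau showed that maximizers of an expected value over continuous outcome functions on a compact scenario set are properly efficient almost everywhere, with or without a Tchebycheff regret penalty. We derive both results from one inequality by a short direct argument. The assumptions are an integrable density bounded away from zero, a reference measure of full support, bounded nonnegative regret weights and a finite optimal value. The proof adds the largest loss to the difference of two outcome functions. The resulting function is nonnegative, and a single bound on its integral gives efficiency and, by Markov's inequality, the tradeoff estimate. No upper bound on the density is needed, and the estimate is best possible in general. A local version holds for strictly positive densities on noncompact scenario sets, provided that compensating losses may occur anywhere in the set.

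**Key words:** proper efficiency; tradeoffs; stochastic optimization; weighting method; augmented Tchebycheff norm; Markov's inequality

**MSC subject classification:** Primary: 90C29; secondary: 90C15

## 1. Introduction

A decision under uncertainty can be regarded as a decision with one criterion per scenario. An expected value is then a weighted sum of criteria, and the tradeoff theory of multiple criteria optimization becomes available to stochastic programming. Its basic notion is proper efficiency, which in the form given by Geoffrion [3] bounds the ratio of each possible gain to some accompanying loss. For finitely many criteria, Geoffrion proves that every maximizer of a positively weighted sum has this property. Zamani and Soleimani-damaneh [6] recover this result and several analogs for other scalarizations from one subdifferential condition.

Infinitely many criteria behave differently. Winkler [5] observes that positive linear scalarization over continuous functions can produce solutions that are not properly efficient. Engau [1] treats countably many criteria by letting the bound depend on the criterion, and Hoseinpoor and Ghaznavi [4] study approximate solutions with infinitely many criteria. For a continuum of scenarios, Engau [2] introduces proper efficiency *almost everywhere*, which tolerates large tradeoffs on sets of small measure.

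### 1.1. Motivation and Scope

The main result of [2] is that this weaker property holds for maximizers of an expected value (Theorem 4 there). It also holds when a weighted worst-case regret is subtracted from the objective (Theorem 5 there). We follow the numbering of the manuscript version of [2], whose proofs are the only earlier ones known to us.

Those proofs treat the two theorems separately and by contradiction. Each splits the integral between an exceptional set and its complement. The first then integrates again over the scenario in which the loss occurs, while the second bounds the two parts separately and uses an upper bound on the density. Both leave efficiency to a further argument. Our purpose is to replace all of these steps by one inequality.

### 1.2. Contributions and Outline

Let $\bar y$ be optimal, let $y$ be a competitor, and let $\ell$ be the largest loss incurred by moving from $\bar y$ to $y$. The function $y-\bar y+\ell$ is nonnegative, and optimality bounds its expected value by a fixed multiple of $\ell$. Therefore $\ell$ cannot vanish, which is efficiency. Moreover, gains much larger than $\ell$ can occur only on a small set, which is the tradeoff condition.

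Comparison with the largest loss and the accompanying estimate of the regret term are taken from Engau [2, Proposition 3 and inequality (6)]. The last computation in his proof of Theorem 5 is also an estimate of Markov type. Shifting a random variable by one of its bounds before applying Markov's inequality is a standard device, familiar from the reverse Markov inequality. Our contribution is to notice that this shift removes the splitting of the integral, the upper bound on the density and the separate treatment of efficiency.

Section 2 states the problem and its assumptions. Section 3.1 contains the complete proof for compact criterion sets and an example showing that its estimate is sharp. Section 3.2 treats general criterion sets, and Section 4 concludes.

## 2. Proper Efficiency for Uncountably Many Criteria

Let $T$ be a nonempty compact subset of a separable Banach space, and let $Y\subseteq\mathcal C(T)$ be any set of continuous real-valued functions. Integrals are taken with respect to a Borel measure $\mathcal L$ on $T$, for example Lebesgue measure when $T\subseteq\mathbb R^n$. A function $\bar y\in Y$ is *efficient* if no $y\in Y\setminus\{\bar y\}$ satisfies $y\ge\bar y$ on $T$.

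**Definition 1 (Engau [2]).** An efficient function $\bar y\in Y$ is *properly efficient almost everywhere* if for every $\epsilon>0$ there is a $\delta>0$ with the following property. For each $y\in Y$ there is a measurable set $U\subseteq T$ with $\mathcal L(U)<\epsilon$ such that, whenever $t\in T\setminus U$ and $y(t)>\bar y(t)$, some $t_0\in T$ satisfies

$$
y(t_0)<\bar y(t_0)\quad\text{and}\quad \frac{y(t)-\bar y(t)}{\bar y(t_0)-y(t_0)}\le\delta. \tag{1}
$$

The set $U$ may depend on $y$, as specified in the discussion after Definition 4 of [2]. Example 1 below shows that this dependence is unavoidable.

Given an integrable weight $w>0$, a scalar $\alpha$ and functions $u,v\colon T\to\mathbb R$, we consider the scalar problem

$$
\max_{y\in Y}\ \int_T wy\,\mathrm d\mathcal L-\alpha R(y),\qquad R(y)=\sup_{t\in T}\,v(t)\bigl(u(t)-y(t)\bigr). \tag{P}
$$

For $\alpha>0$ this is the augmented Tchebycheff method. The weighting method, that is, expected-value optimization, is the case $\alpha=0$ and $u=v=0$. We use three conventions throughout.

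- **(A1)** Every nonempty relatively open subset of $T$ has positive measure.
- **(A2)** We have $\alpha\ge0$ and $0\le v\le\nu$ for some finite constant $\nu$.
- **(A3)** An optimal solution $\bar y$ has a finite regret $R(\bar y)$, and hence a finite objective value.

The upper bound on $v$ is a hypothesis of [2, Theorem 5], and the signs in (A2) come from the formulation of the scalar problem in [2, Theorem 3]. Conventions (A1) and (A3) are tacit in [2], and even efficiency fails without them. If $O\ne\emptyset$ is an open null set, then $y(t)=\min\{1,\operatorname{dist}(t,T\setminus O)\}$ dominates the zero function but has the same weighted integral. If $\alpha>0$ and $R(\bar y)=\infty$, then every function in $\mathcal C(T)$ has objective value $-\infty$.

## 3. Proper Efficiency Almost Everywhere

Under the conventions above, all estimates involve the single constant

$$
C=\int_T w\,\mathrm d\mathcal L+\alpha\nu>0 .
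$$

For the expected value with respect to a probability density, $C=1$.

### 3.1. Proof for Compact Criterion Sets

The following statement contains both Theorem 4 and Theorem 5 of [2].

**Theorem 1.** *Let $T$ be compact, assume (A1)–(A3), and let $w$ be integrable with $\mu=\inf_T w>0$. If $\bar y$ is optimal in* (P), *then $\bar y$ is properly efficient almost everywhere. More precisely, for every $\delta>0$ and $y\in Y$, the exceptional set can be chosen so that*

$$
\mathcal L(U)\le\frac{C}{\mu(1+\delta)}. \tag{2}
$$

*Thus $\delta=C/(\mu\epsilon)$ satisfies Definition 1.*

*Proof.* For $y=\bar y$ take $U=\emptyset$. For any other $y\in Y$, set

$$
\ell=\max_{t\in T}\,\max\{\bar y(t)-y(t),0\},\qquad h=y-\bar y+\ell\ \ge 0 .
$$

Since $u-y\le u-\bar y+\ell$ and $0\le v\le\nu$, we have $R(y)\le R(\bar y)+\nu\ell$. Optimality therefore gives $\int_T w(y-\bar y)\,\mathrm d\mathcal L\le\alpha\nu\ell$, that is,

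$$
\int_T wh\,\mathrm d\mathcal L\le C\ell. \tag{3}
$$

If $\ell$ were zero, then $h=y-\bar y$ would be continuous, nonnegative and not identically zero, so the integral in (3) would be positive by (A1). Hence $\ell=\bar y(t_0)-y(t_0)>0$ for some $t_0\in T$. As $y$ was arbitrary, $\bar y$ is efficient.

With this $t_0$, condition (1) holds for every $t$ outside the open set $U=\{y-\bar y>\delta\ell\}$. Finally, $wh\ge\mu(1+\delta)\ell$ on $U$ and $wh\ge0$ everywhere, so

$$
\mu(1+\delta)\,\ell\,\mathcal L(U)\le\int_T wh\,\mathrm d\mathcal L\le C\ell .
$$

Division by $\mu(1+\delta)\ell$ gives (2). $\square$

The last step is Markov's inequality. Keeping $w$ inside the integral gives $\int_U w\,\mathrm d\mathcal L\le C/(1+\delta)$ instead. For expected-value optimization, this says that a competitor gains more than $\delta$ times its own largest loss with probability at most $1/(1+\delta)$. The next example shows that (2) cannot be improved in general.

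**Example 1.** Let $T=[0,1]$ with Lebesgue measure, $w=v=1$, $u=0$ and $\alpha\ge0$. Then $\mu=\nu=1$ and $C=1+\alpha$. The zero function is optimal in (P) over

$$
Y=\Bigl\{y\in\mathcal C(T):\ \int_0^1y(t)\,\mathrm dt+\alpha\min_T y\le0\Bigr\}.
$$

Let $\delta>\alpha$, and let $I\subseteq T$ be any closed interval of length less than $C/(1+\delta)$, a number which is below $1$. There is a continuous $h\ge 0$ with $\min_T h=0$, $h>1+\delta$ on $I$ and $\int_0^1h(t)\,\mathrm dt\le C$. Indeed, take a constant slightly above $1+\delta$ on $I$ and let it fall steeply to zero outside $I$.

The function $y=h-1$ belongs to $Y$, has largest loss $1$ and gains more than $\delta$ throughout $I$. Every exceptional set for $y$ must therefore contain $I$, so (2) is sharp. Because $I$ can be placed anywhere, no proper subset of $T$ is an exceptional set for all $y\in Y$ at once. $\diamondsuit$

### 3.2. Extension to General Criterion Sets

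The derivation of (3) uses neither the lower bound on $w$ nor the attainment of the largest loss. It therefore extends to densities such as the Gaussian.

**Theorem 2.** *Let $T$ be any nonempty subset of a separable Banach space, assume (A1)–(A3), and let $w>0$ be integrable. Let $Y$ consist of continuous functions $y$ for which $wy$ is integrable, and let $\bar y$ be optimal in* (P). *Then $\bar y$ is efficient.*

*Moreover, for every $\epsilon>0$ and every measurable $K\subseteq T$ with $\mathcal L(K)<\infty$, there is a $\delta>0$ with the following property. For each $y\in Y$ there is a measurable $U\subseteq K$ with $\mathcal L(U)<\epsilon$ such that every $t\in K\setminus U$ with $y(t)>\bar y(t)$ satisfies (1) for some $t_0\in T$.*

*Proof.* Since $w>0$ and $\mathcal L(K)<\infty$, there is an $\eta>0$ with $\mathcal L(K\cap\{w<\eta\})<\epsilon/2$. Put $\delta=2C/(\eta\epsilon)$.

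For $y\in Y\setminus\{\bar y\}$, define $\ell\in[0,\infty]$ as before, with a supremum over $T$ in place of the maximum. If $\ell$ is finite, then (3) holds as before and excludes $\ell=0$. Hence $\bar y$ is efficient.

Let $U=K\cap\{y-\bar y\ge\delta\ell\}$. If $t\in K\setminus U$ and $y(t)>\bar y(t)$, then $0<(y(t)-\bar y(t))/\delta<\ell$, so the definition of the supremum provides a $t_0$ satisfying (1). If $\ell=\infty$, then $U$ is empty. Otherwise $h\ge(1+\delta)\ell$ on $U$, and (3) gives

$$
\mathcal L(U)\le\mathcal L\bigl(K\cap\{w<\eta\}\bigr)+\frac1\eta\int_U w\,\mathrm d\mathcal L<\frac\epsilon2+\frac{C}{\eta(1+\delta)}<\epsilon. \qquad\square
$$

Taking $K=T$ shows that, when $\mathcal L(T)<\infty$, the qualitative conclusion of Theorem 1 needs only $w>0$.

Theorem 2 differs in one respect from the extension announced without proof in [2, Section 4.2]. Definition 5 of [2] localizes to a compact subset $K$ and, as written, also requires $t_0$ to lie in $K$. We allow $t_0$ to lie anywhere in $T$, because the extension is false under the stricter requirement.

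**Example 2.** Let $T=[0,2]$ with Lebesgue measure, $w=1$, $\alpha=0$ and $Y=\{0,y\}$ with $y(t)=1-t$. Both functions have integral zero, so the zero function is optimal. On $K=[0,1]$, the competitor $y$ gains at every $t<1$ and loses nowhere. Thus (1) cannot hold with $t_0\in K$ for any $t\in[0,1)$, whatever the value of $\delta$. $\diamondsuit$

## 4. Conclusion

Under (A1)–(A3), both almost-everywhere theorems of Engau [2] follow from inequality (3). The argument has three consequences.

1. Efficiency and the tradeoff bound come from the same estimate, for the weighting method and the augmented Tchebycheff method alike.
2. On compact criterion sets with a density bounded away from zero, the exceptional set obeys the explicit bound (2). This bound is sharp in general and requires no upper bound on the density.
3. For strictly positive densities on general criterion sets, with continuous outcomes of finite expectation, the tradeoff conclusion holds on each subset of finite measure, provided that the compensating loss may lie outside that subset.

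## References

[1] Engau, A. 2015. Definition and characterization of Geoffrion proper efficiency for real vector optimization with infinitely many criteria. *Journal of Optimization Theory and Applications* **165**(2) 439–457.

[2] Engau, A. 2017. Proper efficiency and tradeoffs in multiple criteria and stochastic optimization. *Mathematics of Operations Research* **42**(1) 119–134. Statement numbers refer to manuscript MOR-2013-340.

[3] Geoffrion, A. M. 1968. Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications* **22** 618–630.

[4] Hoseinpoor, N., M. Ghaznavi. 2023. Identifying approximate proper efficiency in an infinite dimensional space. *RAIRO Operations Research* **57**(2) 697–714.

[5] Winkler, K. 2004. Geoffrion proper efficiency in an infinite dimensional space. *Optimization* **53**(4) 355–368.

[6] Zamani, M., M. Soleimani-damaneh. 2019. Proper efficiency, scalarization and transformation in multi-objective optimization: Unified approaches. arXiv:1907.01965.
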